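# Ignorable ℓ-Diversity: The Price of Eliminating Minimality Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian justification of ℓ-diversity treats the published grouping as fixed. Algorithms, however, choose the grouping by inspecting the sensitive values, and an adversary who knows the algorithm can exploit that choice. We show that this leak can be removed exactly, for every prior and every convex diversity criterion. The overall histogram of sensitive values is treated as public.

Our randomized mechanisms always release true counts for diverse blocks, and knowledge of the mechanism changes no posterior belief. With high probability the release refines a generalization at least as good as any whose blocks are large enough and satisfy the criterion with a margin.

We also determine the margin needed. Consider $n$ tuples, blocks of size $m$, a fixed sensitive domain and failure probability $1/n$. Measured in tuples per block, the margin has order $\log n$ for one prescribed generalization of a table that is well inside the criterion. It has order $(m\log n)^{1/2}$ for a hierarchy, and $m^{3/4}\log^{1/4}n$ for an arbitrary lattice with polynomially many blocks. Each order is optimal in the worst case. The last lower bound lets the criterion depend on $m$; for a fixed criterion we prove $m^{2/3}\log^{1/3}n$.

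## 1. Introduction

Machanavajjhala, Kifer, Gehrke and Venkitasubramaniam [14] proposed that every block of a published table should contain several well-represented sensitive values. Their case has two parts. They compute an adversary's belief by counting the worlds compatible with the published table (their Theorem 3.1). They then search a lattice of generalizations for the most useful diverse table (their Section 5).

The two parts do not fit together. The count gives equal weight to all compatible worlds, but the search produces the published table in only some of them.

**An Example.** A hospital has eight patients, two of whom have cancer. Bob and Carol live in one town and the other six live in another. At most half of any block may have cancer. The hospital publishes the town if this rule permits, and suppresses it otherwise. Alice sees a table with the town suppressed. Counting compatible worlds, she would believe with probability $1/4$ that Bob has cancer.

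### 1.1. The Minimality Attack

Alice can do better. The larger town could never have violated the rule, so the smaller one did. Both Bob and Carol have cancer. This is the *minimality attack* of Wong et al. [17]; see also [21].

**Observation 1.** *A decision not to publish can disclose what the diversity test was meant to hide.*

One defense is to split a block only if the parts would be diverse under every rearrangement of its values [8, 19]. Suppose, however, that two towns have a million patients each and that 30% in each town have cancer. Some rearrangement puts 60% in one town, so this defense suppresses the town.

**Observation 2.** *A worst-case test can reject a generalization whose blocks are huge and comfortably diverse.*

Can a publisher have both the beliefs and the utility that ℓ-diversity was designed to provide?

### 1.2. Contributions and Paper Outline

We show that the answer is yes, up to a margin that is a vanishing fraction of a large block. Call a mechanism *sound* if it always releases true counts for diverse blocks and if conditioning on those counts gives the exact posterior under every prior (Sections 2 and 3). We construct sound mechanisms for three tasks.

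| Task | Margin, in tuples per block | Upper bound | Lower bound |
|---|---|---|---|
| Publish a prescribed generalization | $\gamma^{-1}\log n$ | Theorem 4.2 | Theorem 6.1 |
| Match the best cut of a hierarchy | $(m\log n)^{1/2}$ | Theorem 5.1 | Theorem 6.1 |
| Match the best member of a lattice | $m^{3/4}\log^{1/4}n$ | Theorem 5.2 | Theorem 6.2 |

**Figure 1. The price of soundness, up to constant factors.** The sensitive domain is fixed, the failure probability is $1/n$, and there are polynomially many candidate blocks. In the first row, $\gamma$ is the margin of the whole table and blocks have size $\Omega(\gamma^{-2}\log n)$. The lower bounds are worst-case, and the last uses a criterion that narrows as $m$ grows.

The failure probability concerns utility only. Soundness holds for every input and every output.

The main construction is in Section 4. A random walk gradually scrambles the desired partition, and we release the state of the walk at the *last* time it comes near a violation. The walk's past does not depend on the data, and its future depends on them only through the released counts. A small signed correction then makes the probability of giving up exactly independent of who has which value. Section 5 builds the two search mechanisms on this construction, and Section 6 proves the lower bounds. Sections 7 and 8 discuss earlier work and open questions.

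## 2. Model and Notation

**Basic Notation.** Let $V$ be a set of $n\ge2$ individuals and $S$ a set of $d\ge 2$ sensitive values. A *table* is a vector $x\in S^V$. A *block* is a nonempty set $B\subseteq V$, and $q_B$ is the empirical distribution of $x$ on $B$. We identify a generalization with the partition of $V$ that it induces. A partition *refines* $P$ if each of its blocks lies inside a block of $P$.

Let $\mathbb A=\{q\in\mathbb R^S:\sum_s q(s)=1\}$, with the total variation distance
$$\|q-q'\|=\max_{E\subseteq S}\,\bigl(q(E)-q'(E)\bigr).$$

**Definition 2.1 (Criterion and margin).** *A* criterion *is a convex set $K\subseteq\mathbb A$. A block $B$ is* diverse *if $q_B\in K$. A point $q$ has* margin $\rho$ *if $K$ contains the closed ball of radius $\rho$ around $q$ in $\mathbb A$. A block has margin $\rho$ if $q_B$ does.*

A block of size $m$ and margin $\rho$ stays diverse when any $\rho m$ of its values are changed. Figure 1 reports the quantity $\rho m$.

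Entropy ℓ-diversity, recursive $(c,\ell)$-diversity and the frequency rule $\max_s q(s)\le1/\ell$ are all convex. Under the frequency rule, margin $\rho$ means $\max_s q(s)\le 1/\ell-\rho$. For a criterion defined only on nonnegative vectors, such as entropy, a positive margin forces every value to occur. Corollary 5.1 avoids this restriction.

A convex combination of balls is a ball. Hence
$$q,\ q'\text{ have margins }\rho,\ \rho'\quad\Longrightarrow\quad(1-u)q+uq'\text{ has margin }(1-u)\rho+u\rho' \tag{1}$$
for $u\in[0,1]$. In particular, disjoint unions preserve diversity and preserve margin $\rho$.

**The Release.** A *release* $R$ consists of a partition of $V$, the histogram of sensitive values in each block, and possibly a tag carrying further information. This is the bucketized format of [18]. The *cell* $\mathcal C(R)$ is the set of tables having the stated histograms. A *mechanism* maps a table $x$ to a random release $R$ with $x\in\mathcal C(R)$.

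Every release determines the overall histogram, which we regard as public. If $V$ is not diverse, no diverse partition exists. Mechanisms are therefore defined only on tables for which $V$ is diverse.

**The Adversary.** Alice knows $V$, all nonsensitive attributes, and the mechanism, but not its coins. Her background knowledge is an arbitrary prior $\mu$ on tables.

**Two Inequalities.** We use the following standard bounds [1].

- *Hoeffding.* An average of $m$ independent $[0,1]$-valued variables deviates from its mean by at least $\xi$, in a given direction, with probability at most $e^{-2m\xi^2}$.
- *Bernstein.* Suppose independent variables each lie within 1 of their means and have total variance at most $v$. Their sum exceeds its mean by more than $\sqrt{2v\lambda}+\lambda$ with probability at most $e^{-\lambda}$.

Throughout, $C_0$ is a sufficiently large absolute constant and $\delta\in(0,1)$.

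## 3. Ignorable Publishing

The property we need is known in statistics as coarsening at random [6, 7].

**Definition 3.1 (Soundness).** *A mechanism $M$ is* ignorable *if each release $R$ has a weight $w(R)$ such that $\Pr[M(x)=R]=w(R)$ for all $x\in\mathcal C(R)$. It is* sound *if, in addition, every block it ever releases is diverse.*

The following standard fact shows that this is exactly the assumption behind counting compatible worlds.

**Proposition 3.1.** *A mechanism is ignorable if and only if, for every prior $\mu$ and every release $R$ of positive probability, the posterior given $R$ is $\mu(\cdot\mid\mathcal C(R))$. If it is sound and only a function of $R$ is published, the posterior is a mixture of distributions $\mu(\cdot\mid\mathcal C)$ over cells $\mathcal C$ of diverse releases.*

*Proof.* The posterior is proportional to $\mu(x)\Pr[M(x)=R]$. This gives the forward direction. For the converse, take $\mu$ uniform on $\mathcal C(R)$. For the last claim, condition further on $R$. □

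Thus a bound on Alice's belief in an event, proved by conditioning on an arbitrary diverse table, remains valid when she knows the mechanism. For example, under the frequency rule and a permutation-invariant prior, she assigns probability at most $1/\ell$ to any value for any individual.

The second statement lets the publisher keep the usual format. If the release refines the intended generalization $P$, the publisher can print the ordinary generalized table for $P$, and otherwise the fully generalized table. Alice's posterior is then a mixture, and the same bounds apply to it.

Sound mechanisms can also be nested.

**Lemma 3.1 (Refinement).** *Run a sound mechanism and obtain $R$. On each block of $R$ run a sound mechanism chosen as a function of $R$, with fresh coins. Release the resulting blocks, tagged with all the intermediate releases. This mechanism is sound.*

*Proof.* Every table in the final cell lies in $\mathcal C(R)$, and its restriction to each block lies in the corresponding second-stage cell. On all such tables, the probability of the final release is the same product of weights. □

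## 4. Publishing One Generalization

Fix a partition $P=\{B_1,\dots,B_b\}$, and suppose that some rearrangement of the table makes one of its blocks non-diverse. A sound mechanism whose only choices are $P$ and $\{V\}$ must answer $\{V\}$ on that rearrangement. By ignorability it must then answer $\{V\}$ on all of them. We therefore need other releases to fall back on.

### 4.1. The Scrambling Walk

An *assignment* is a map $a:V\to\{1,\dots,b\}$. Its *count matrix* $G(a)$ has entry $(j,s)$ equal to the number of $i$ with $a(i)=j$ and $x_i=s$. To release $a$ is to release its labeled classes together with $G(a)$.

Let $a_0$ be the assignment describing $P$, and put
$$\pi_j=|B_j|/n,\qquad \pi(a)=\prod_{i\in V}\pi_{a(i)}.$$
The walk starts at $A_0=a_0$. Each step picks a uniformly random individual and reassigns that individual to class $j$ with probability $\pi_j$. The distribution $\pi$ is stationary. Write $p_t(a)=\Pr[A_t=a]$ and $G_t=G(A_t)$.

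The walk has two useful properties.

1. The probabilities $p_t(a)$ do not depend on $x$.
2. Given the walk up to time $t$, the next step moves a unit from entry $(j,s)$ to entry $(j',s)$ with probability $G_t(j,s)\pi_{j'}/n$. Thus the count matrices evolve by a Markov kernel $Q$ that does not depend on $x$.

Call a count matrix *diverse* if each row is the histogram of a diverse block. Call it *guarded* if each row is diverse and stays diverse after the insertion or deletion of any one tuple. A step changes each row by at most one tuple, so
$$\text{every matrix within one step of a guarded matrix is diverse.}\tag{2}$$

Let $\varphi$ be the indicator of the guarded matrices, and let $\psi=Q\varphi-\varphi$ be its expected change in one step. Then $|\psi|\le1$. By (2), $\psi$ vanishes on matrices that are not diverse.

For a parameter $\eta\in(0,1)$, define
$$T=\left\lceil n\ln\frac{4n^3}{\eta}\right\rceil,\qquad Z(a)=\sum_{t\ge T}\left(\frac{p_t(a)}{\pi(a)}-1\right).$$

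**Lemma 4.1.** *Let $z_i=\mathbf 1[a(i)=a_0(i)]/\pi_{a_0(i)}-1$, and let $e_k$ be the $k$-th elementary symmetric polynomial. Then $p_t\to\pi$,*
$$Z(a)=\sum_{k=1}^n\frac nk\Bigl(1-\frac kn\Bigr)^Te_k(z),\qquad\text{and}\qquad|Z(a)|\le\frac\eta2 .$$

*Proof.* Let $N$ be the set of individuals not picked in the first $t$ steps. Given $N$, the density of $A_t$ with respect to $\pi$ is
$$\prod_{i\in N}(1+z_i)=\sum_{U\subseteq N}\prod_{i\in U}z_i.$$
Since $\Pr[U\subseteq N]=(1-|U|/n)^t$, we obtain
$$\frac{p_t(a)}{\pi(a)}-1=\sum_{k=1}^n\Bigl(1-\frac kn\Bigr)^te_k(z).$$
This gives the convergence, and summing over $t\ge T$ gives the formula. Finally $|z_i|\le n$, so $|e_k(z)|\le n^{2k}$, and
$$|Z(a)|\le n\sum_{k\ge1}\bigl(n^2e^{-T/n}\bigr)^k\le n\sum_{k\ge1}\Bigl(\frac{\eta}{4n}\Bigr)^k\le\frac\eta2.\qquad\square$$

### 4.2. The Mechanism

**Algorithm 1: Certify$(P,\eta)$**

1. With probability $1-\eta$, simulate $A_0,\dots,A_T$. If $G_T$ is guarded, release $A_\tau$, where $\tau$ is the least $t\ge0$ such that $G_{t+1},\dots,G_T$ are all guarded.
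2. With the remaining probability $\eta$, draw $a\sim\pi$. If $G(a)$ is diverse, release $a$ with probability
$$\frac12+\frac{1-\eta}{\eta}\,Z(a)\,\psi(G(a)).$$
3. If nothing was released, release the one-block partition $\{V\}$.

By Lemma 4.1, the probability in Step 2 lies in $[0,1]$. For rational $\eta$ it is a rational number that can be computed exactly. Given a membership test for $K$, the algorithm therefore runs in polynomial time. Step 1 uses only $O(dn\log(n/\eta))$ such tests.

**Theorem 4.1.** *Certify is sound.*

*Proof.* Step 1 releases a matrix within one step of the guarded matrix $G_{\tau+1}$, so it is diverse by (2). Steps 2 and 3 also release diverse blocks. It remains to prove ignorability.

*Releases in Steps 1 and 2.* Fix $a$ and put $G=G(a)$. Let $h_r(G)$ be the probability that the $Q$-chain started at $G$ is guarded at each of the times $1,\dots,r$. By the Markov property, Step 1 releases $a$ with probability
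$$(1-\eta)\sum_{t=0}^{T-1}p_t(a)\;\mathbf 1[t=0\text{ or }G\text{ is not guarded}]\;h_{T-t}(G).$$
This depends on $x$ only through $G$. The same is visibly true of Step 2.

*The release in Step 3.* We must show that its probability depends only on the overall histogram. Put
$$g_t=\mathbb E\,\varphi(G_t),\qquad g_\infty=\sum_a\pi(a)\varphi(G(a)),\qquad \sigma=\Pr_{a\sim\pi}[G(a)\text{ is diverse}].$$
The distribution $\pi$ is invariant under permutations of $V$. Hence $g_\infty$ and $\sigma$ depend only on the overall histogram.

By the definition of $\psi$ and the stationarity of $\pi$,
$$\sum_ap_t(a)\psi(G(a))=g_{t+1}-g_t,\qquad\sum_a\pi(a)\psi(G(a))=0.$$
Subtracting and summing over $t\ge T$ gives
$$\sum_a\pi(a)Z(a)\psi(G(a))=g_\infty-g_T.\tag{3}$$
Only diverse matrices contribute to (3), since $\psi$ vanishes on the others. The probability that Step 1 or Step 2 makes a release is therefore
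$$(1-\eta)g_T+\frac{\eta\sigma}2+(1-\eta)(g_\infty-g_T)=(1-\eta)g_\infty+\frac{\eta\sigma}{2}.$$
This depends only on the overall histogram, and so does its complement. □

We next bound the probability that Certify releases anything other than $P$.

**Theorem 4.2.** *Suppose that $V$ has margin $\gamma\in(0,1]$. Let $\Delta>0$, and suppose that every $B\in P$ has margin $\Delta/|B|$ and size at least $\Delta/\gamma$. Then Certify fails to release $P$ with probability at most*
$$\eta+T(n+1)\,b\,2^d\,e^{-\gamma\Delta/25}.\tag{4}$$
*In particular, with $\eta=\delta/2$, this is at most $\delta$ whenever $\Delta\ge C_0\gamma^{-1}(d+\ln(n/\delta))$.*

The required number of spare tuples does not grow with the block size. When a fraction $u$ of the individuals has been reassigned, a block of size $m$ has fluctuated by about $\sqrt{um}$ tuples. It has also drifted toward the overall distribution, which adds about $\gamma um$ tuples of margin. The initial margin need only last until the drift takes over. The proof is in Appendix A.

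## 5. Searching for a Good Generalization

### 5.1. Hierarchies

A *hierarchy* is a tree of blocks with root $V$, in which each internal node is partitioned by its two or more children. It may depend on the nonsensitive attributes. A *cut* is a partition of $V$ into nodes of the tree.

**Theorem 5.1.** *For every hierarchy there is a sound mechanism with the following property. On every table, with probability at least $1-\delta$, the release simultaneously refines every cut whose blocks all have margin $\rho$ and size at least*
$$C_0\rho^{-2}\bigl(d+\ln(n/\delta)\bigr),$$
*where $\rho\in(0,1]$ may depend on the cut.*

*Proof.* Start at the root. At an internal node, run Certify on that node's individuals, with its children as the target and $\eta=\delta/(2n)$. If the target is released, continue in each child. Otherwise keep the released blocks. Theorem 4.1, Lemma 3.1 and induction on the height show that this is sound.

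Consider a node strictly above one of the cuts in the statement. The node and its children are unions of blocks of that cut. By (1) they have margin $\rho$, and they satisfy the size bound. Apply (4) with $\gamma=\rho$ and $\Delta=C_0\rho^{-1}(d+\ln(n/\delta))$. If the node is reached, it fails to split into its children with probability at most $\delta/n$. There are fewer than $n$ internal nodes, so a union bound finishes the proof. □

### 5.2. Arbitrary Lattices

Let $\mathcal P$ be any family of partitions of $V$, with a cost for each member. Neither the family nor the costs may depend on the sensitive values. Examples of costs are generalization height, average block size and discernibility. Let $\mathcal B$ be the set of blocks occurring in $\mathcal P$. The family may be exponentially larger than $\mathcal B$, as it is for partitions into intervals.

Let $\mathrm{OPT}_{\rho,m}(x)$ be the least cost of a member of $\mathcal P$ all of whose blocks have margin $\rho$ and size at least $m$. It is infinite if there is no such member.

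We cannot try incomparable candidates one after another, because a failed attempt commits us to its blocks. Instead we first divide the table into $d$ almost random classes. Their slight correlation with the sensitive values is enough to locate a good candidate, and too weak to spoil it.

**Algorithm 2: Search$(\mathcal P,\rho,m,\delta)$**

1. Put $\alpha=\rho/(16d)$. Independently for each $i$, let $y_i=x_i$ with probability $\alpha$, and otherwise draw $y_i$ uniformly from $S$. Let $U_s=\{i:y_i=s\}$. If some $U_s$ is empty or not diverse, release $\{V\}$ and stop.
2. For $B\in\mathcal B$ put
$$\hat q_B(s)=\frac1\alpha\left(\frac{|B\cap U_s|}{|B|}-\frac{1-\alpha}d\right).$$
*Accept* $B$ if $|B|\ge m$ and $\hat q_B$ has margin $7\rho/8$.
3. Let $P$ be the cheapest member of $\mathcal P$ whose blocks are all accepted, with ties broken by a fixed rule. If there is none, release the classes $U_s$ and stop.
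4. On each $U_s$ run Certify with $\eta=\delta/(4d)$. The target consists of the nonempty sets $B\cap U_s$ with $B\in P$.

**Theorem 5.2.** *Let $\rho\in(0,1]$. Search is sound. Suppose that*
$$m\ge C_0\,d^2\rho^{-4}\Lambda,\qquad\text{where }\Lambda=d+\ln(n|\mathcal B|/\delta).$$
*Then on every table with $\mathrm{OPT}_{\rho,m}(x)<\infty$, with probability at least $1-\delta$, the release refines a member of $\mathcal P$ of cost at most $\mathrm{OPT}_{\rho,m}(x)$.*

*Proof.* *Soundness.* Let $W(s\mid s')=\alpha\mathbf 1[s=s']+(1-\alpha)/d$. The probability of a given vector $y$ is $\prod_iW(y_i\mid x_i)$. It depends on $x$ only through the histograms of the classes $U_s$. The joint law of these histograms depends only on the overall histogram, and hence so does the probability of stopping in Step 1. Thus Step 1, viewed as releasing the labeled classes, is sound. Steps 2 and 3 use only those classes. Theorem 4.1 and Lemma 3.1 now apply.

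*Concentration.* Let $J_B$ be the empirical distribution of the pairs $(x_i,y_i)$ for $i\in B$. Its mean is $\bar J_B(s',s)=q_B(s')W(s\mid s')$. Put $\xi=\alpha\rho/8=\rho^2/(128d)$. Consider the event that
$$|J_B(F)-\bar J_B(F)|\le\xi\tag{5}$$
for all $B\in\mathcal B$ with $|B|\ge m$ and all $F$ of the form $S\times E$ or $E\times\{s\}$. By Hoeffding's inequality it fails with probability at most
$$2(d+1)2^d|\mathcal B|\,e^{-2m\xi^2}\le\delta/2.$$
Assume that it holds.

*The chosen partition is cheap.* For blocks of size at least $m$, (5) gives $\|\hat q_B-q_B\|\le\xi/\alpha=\rho/8$. Hence every such block of margin $\rho$ is accepted, and every accepted block has margin $3\rho/4$. The partition $P$ of Step 3 therefore exists and costs at most $\mathrm{OPT}_{\rho,m}(x)$.

*Its pieces keep a margin.* Fix $B\in P$ and $s\in S$. Let $\nu=\bar J_B(S\times\{s\})$ and $\hat\nu=|B\cap U_s|/|B|$. Then $\nu\ge1/(2d)$ and $\hat\nu\ge\nu-\xi\ge1/(4d)$.

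The distribution $q'=\bar J_B(\cdot,s)/\nu$ is a mixture of $q_B$ and the point mass at $s$. The point mass has weight $\alpha q_B(s)/\nu\le\rho/8$, so $\|q'-q_B\|\le\rho/8$. For $F=E\times\{s\}$,
$$|q_{B\cap U_s}(E)-q'(E)|=\frac{|J_B(F)-\bar J_B(F)+q'(E)(\nu-\hat\nu)|}{\hat\nu}\le8d\xi\le\frac\rho8.$$
So $B\cap U_s$ has margin $\rho/2$ and size at least $m/(4d)$. By (1), each $U_s$ has margin $\rho/2$. In particular, Step 1 does not stop.

*Certification succeeds.* Apply (4) on $U_s$ with $\gamma=\rho/2$ and $\Delta=\gamma m/(4d)$. Here $\gamma\Delta\ge C_0\Lambda/16$, so each of the $d$ calls fails with probability at most $\delta/(2d)$. If none fails, the release refines $P$. □

Search needs polynomial time in $n$, $d$, $|\mathcal B|$ and $\log(1/\delta)$, given membership and margin tests, plus the single optimization in Step 3. The estimate $\hat q$ of a disjoint union is a weighted average of the estimates of its parts. Acceptance is therefore monotone under generalization, and the lattice algorithms used in [14] can perform Step 3.

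The margin can also be paid for by relaxing the criterion.

**Corollary 5.1.** *Let $K_0$ be a convex set of distributions on $S$, and suppose $\rho=(C_0d^2\Lambda/m)^{1/4}\le1$. There is an ignorable mechanism whose blocks are always within distance $\rho$ of $K_0$, and which has the following property. If some $P\in\mathcal P$ has all its blocks in $K_0$ and of size at least $m$, then with probability at least $1-\delta$ the release refines a member of $\mathcal P$ that costs no more than the cheapest such $P$.*

*Proof.* Apply Theorem 5.2 to the union of the closed balls of radius $\rho$ centered in $K_0$. This set is convex, and every point of $K_0$ has margin $\rho$ in it. □

## 6. Lower Bounds

The bounds in this section hold for all sound mechanisms, whatever their running time. They use $S=\{0,1\}$.

### 6.1. One Generalization, and Hierarchies

**Theorem 6.1.** *Let $K=\{q:q(1)\le1/2\}$, and let $P=\{B,B'\}$ with $|B|=|B'|=m$ even. Let $0<\gamma\le1/8$ with $2\gamma m$ an integer, and let $\Delta$ be an integer with $1\le\Delta\le\gamma m$. For every sound mechanism there is a table satisfying the hypotheses of Theorem 4.2 on which the release fails to refine $P$ with probability at least $e^{-32\gamma\Delta}$.*

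*Proof.* Put $k=m/2-2\gamma m$. Let $X_\pm$ be the set of tables with $m/2\pm\Delta$ ones in $B$ and $k\mp\Delta$ ones in $B'$. In both sets $V$ has margin $\gamma$. In $X_-$ both blocks have margin $\Delta/m$. In $X_+$ the block $B$ is not diverse.

*A reflection inequality.* We claim that the cell $\mathcal C$ of any diverse release satisfies
$$|\mathcal C\cap X_-|\ge|\mathcal C\cap X_+|.\tag{6}$$
A uniformly random table in $\mathcal C$ can be drawn as follows. In each released block with $r$ ones, choose $r$ disjoint pairs uniformly at random. This is possible because the block is diverse. Give a one to a uniformly chosen member of each pair, and zeros to everyone else.

Condition on the pairs. Suppose that $f$ of them lie inside $B$ and $g$ have exactly one member in $B$. The number of ones in $B$ is then distributed as $f+\mathrm{Bin}(g,1/2)$. This law is symmetric and unimodal about $f+g/2$, which is at most $m/2$. It therefore gives at least as much mass to $m/2-\Delta$ as to $m/2+\Delta$. The total number of ones is constant on $\mathcal C$, so (6) follows.

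*Counting.* Let $\mathcal R$ be the set of diverse releases whose cells meet $X_+$. None of them refines $P$, because a union of diverse blocks is diverse. By ignorability and (6),
$$\sum_{x\in X_-}\Pr[M(x)\in\mathcal R]=\sum_{R\in\mathcal R}w(R)\,|\mathcal C(R)\cap X_-|\ge\sum_{R\in\mathcal R}w(R)\,|\mathcal C(R)\cap X_+|=|X_+|.$$
So some $x\in X_-$ fails with probability at least
$$\frac{|X_+|}{|X_-|}=\frac{\binom m{k-\Delta}}{\binom m{k+\Delta}}=\prod_{i=k-\Delta+1}^{k+\Delta}\frac i{m-i+1}\ge\left(\frac{1-6\gamma}{1+6\gamma}\right)^{2\Delta}\ge e^{-32\gamma\Delta}.$$
For the last step, $\ln\frac{1+6\gamma}{1-6\gamma}$ is convex on $[0,1/8]$, vanishes at $0$, and equals $\ln7<2$ at $1/8$. It is thus at most $16\gamma$. □

This has three consequences.

- The exponent $\gamma\Delta$ in (4) is optimal up to a constant factor.
- Take $\gamma=\rho$ and $\Delta=\rho m$. Failure probability $1/n$ then requires $m\rho^2\ge(\ln n)/32$, even for a hierarchy with a single split. This matches Theorem 5.1.
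- Randomization is necessary. Take $\gamma=1/8$ and $\Delta=m/8$. Every deterministic sound mechanism fails to refine $P$ on some table in which both blocks have margin $1/8$, however large they are.

### 6.2. Lattices

Let $V$ be an $m\times m$ grid, whose coordinates are two nonsensitive attributes. Let $\mathcal P$ consist of the partition into rows, the partition into columns, and $\{V\}$, in increasing order of cost. Let
$$K_\omega=\{q:|q(1)-1/2|\le\omega\}.$$
This is entropy ℓ-diversity, with $\ln\ell$ equal to the entropy of a coin of bias $1/2+\omega$.

**Theorem 6.2.** *Let $0<\rho\le1/64$ and $2\rho\le\omega\le1/4$. Suppose a sound mechanism for $K_\omega$ has the utility guarantee of Theorem 5.2 for this $\mathcal P$, with parameters $\rho$, $m$ and $\delta$. Then*
$$\delta\ge\tfrac14\exp(-2^{13}m\omega\rho^3)-3m\,e^{-m\rho^2/2}.$$

The mechanism may use the columns only when something is wrong with the rows. The proof shows that a diverse refinement of the columns carries too little information about any one row to account for that decision.

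*Proof.* Put $\zeta=3me^{-m\rho^2/2}$. If $m<16$ then $\zeta>1$, so assume $m\ge16$.

Let $p=1/2+\omega-2\rho\in[1/2,3/4]$. A block whose fraction of ones is within $\rho$ of $p$ has margin $\rho$. Under $\mu_0$, let all values be independent with mean $p$. Let $L$ be the first row, and for $\kappa\in[0,1]$ define
$$\mu_\kappa(x)=\mu_0(x)\prod_{i\in L}\bigl(1+\kappa(x_i-p)\bigr).$$
This is the product distribution in which the means on $L$ are raised by $\kappa p(1-p)$. Let $F(\kappa)$ be the probability, for $x\sim\mu_\kappa$, that $V$ is diverse and the release refines the columns. Put $\theta=32\rho\le1/2$.

*Utility makes $F$ rise quickly.* Under $\mu_0$, Hoeffding's inequality shows that all rows have margin $\rho$ except with probability at most $\zeta$. No release refines both the rows and the columns, because singletons are not diverse. Hence $F(0)\le\delta+\zeta$.

Under $\mu_\theta$, the means on $L$ are raised by between $6\rho$ and $8\rho$. They are thus at least $1/2+\omega+4\rho$, and $L$ is diverse with probability at most $e^{-32m\rho^2}$. The expected fraction of ones in each column is within $8\rho/m\le\rho/2$ of $p$. So all columns have margin $\rho$ except with probability at most $2me^{-m\rho^2/2}$. If $L$ is not diverse and the columns have margin $\rho$, a successful release must refine the columns. Hence $F(\theta)\ge1-\delta-\zeta$.

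*Soundness makes $F$ rise slowly.* Let $R$ be a diverse release that refines the columns. The distribution $\mu_0$ is constant on $\mathcal C(R)$, and the members of $L$ lie in distinct blocks of $R$. Their values are therefore independent under $\mu_0(\cdot\mid\mathcal C(R))$. Let $p+z_i^R$ be the fraction of ones in the block of $i$. By ignorability,
$$F(\kappa)=\sum_Rv_R\prod_{i\in L}(1+\kappa z_i^R),\qquad v_R=w(R)\,\mu_0(\mathcal C(R))\ge0,\tag{7}$$
where the sum runs over such releases.

Diversity gives $z_i^R\in[-z_-,z_+]$, where $z_+=2\rho$ and $z_-=2\omega-2\rho\in[z_+,1/2]$. Every $z$ in this interval satisfies $z^2\le(z_+-z_-)z+z_-z_+$. Put
$$\theta'=2\theta-(z_--z_+)\theta^2\in[0,1].$$
Since $1+\theta'z\ge1/2$ and $2\theta^2z_-z_+\le2^{13}\omega\rho^3$,
$$(1+\theta z)^2\le1+\theta'z+\theta^2z_-z_+\le(1+\theta'z)\exp(2^{13}\omega\rho^3).$$
The Cauchy–Schwarz inequality applied to (7) now gives
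$$F(\theta)^2\le F(0)\sum_Rv_R\prod_{i\in L}(1+\theta z_i^R)^2\le F(0)\,F(\theta')\exp(2^{13}m\omega\rho^3).$$
As $F(\theta')\le1$, we conclude that
$$\delta+\zeta\ge F(\theta)^2\exp(-2^{13}m\omega\rho^3).$$
Either $\delta+\zeta\ge1/2$ or $F(\theta)\ge1/2$, and the theorem follows in both cases. □

Now take $\delta=1/n=m^{-2}$, let $m$ be large, and let $c>0$ be a small constant.

- With $\omega=2\rho$, the theorem rules out $\rho=c(\ln n/m)^{1/4}$. The exponent 4 in Theorem 5.2 therefore cannot be lowered in a statement that covers all convex criteria.
- With $\omega=1/4$, it rules out $\rho=c(\ln n/m)^{1/3}$. Lattices thus need a strictly larger margin than hierarchies even for a fixed criterion.

## 7. Related Work

### 7.1. Adversaries Who Know the Algorithm

Wong et al. [17] and Zhang et al. [21] showed that the choice of a generalization leaks information. Cohen [2] later turned minimality into attacks on k-anonymity itself.

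The closest earlier work is that of Xiao, Tao and Koudas [19] and of Jin, Zhang and Das [8]. The goal of making knowledge of the algorithm harmless comes from this line of work, as does the use of decisions that are invariant under rearranging values within blocks. These papers give algorithms for the frequency rule, based on worst-case splitting tests and random grouping, and they evaluate utility experimentally. Cormode et al. [3] identify a class of algorithms that the attack does not affect, and bound its effect on a further class of symmetric algorithms. In the other direction, Xiao, Yi and Tao [20] prove an approximation ratio for ℓ-diversity without protecting the algorithm's choices.

To our knowledge, no earlier mechanism is both exactly ignorable and guaranteed to match the best generalization at a vanishing margin, and no lower bounds on that margin were known.

### 7.2. Tools and Neighboring Notions

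Coarsening at random is due to Heitjan and Rubin [7]. Grünwald and Halpern [6] study its equivalence with naive conditioning. The mixture statement in Proposition 3.1 is in the spirit of the row cones of Lin and Kifer [13]. Simulatable auditing [10] addresses the information carried by a refusal. Propose-test-release [4] tests a margin under differential privacy, where the decision leaks a bounded but nonzero amount.

Reading a noise process backwards, so that the last state seen accounts for all the noisier ones, is the idea behind noise reduction [12, 16]. Our walk uses it on partitions. Property 2 of the walk is lumpability, and (3) is the classical identity for the fundamental matrix of a Markov chain [9]. What we add is the guarded last-exit rule, and the use of (3) to cancel the remaining leak with diverse releases. The first step of Search uses Warner's randomized response [15] to form blocks; the published counts are not perturbed.

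## 8. Conclusions and Future Work

For convex criteria, a publisher can optimize over generalizations while keeping the Bayesian analysis of diverse tables exactly valid. The price is a margin, whose worst-case order depends on whether the candidates form a single partition, a hierarchy or a general lattice.

Soundness removes the leak caused by the algorithm and leaves the criterion as strong or as weak as it was. An adversary can still learn correlations from a diverse table [11] or combine independent releases [5]. We have not optimized constants or run experiments, and the block sizes required by Theorem 5.2 are large.

Two questions remain open. For a fixed criterion, the worst-case lattice margin lies between $m^{2/3}$ and $m^{3/4}$ tuples, up to logarithmic factors, and we have not determined its order. We also do not know the optimal dependence on $d$, which matters when several sensitive attributes are combined into one.

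## A. Proof of Theorem 4.2

Put $\lambda=\gamma\Delta/25$. We may assume $\lambda\ge1$, since otherwise (4) exceeds 1. Certify releases $P$ whenever it takes Step 1 and $G_1,\dots,G_T$ are all guarded. It suffices to show that, at a fixed time, a fixed row violates the guard condition with probability at most $(n+1)2^de^{-\lambda}$.

**Reduction to independent choices.** Condition on the number $r$ of distinct individuals picked so far. These form a uniformly random $r$-subset of $V$, and their classes are independent with law $(\pi_j)$.

Compare this with the *independent model*, in which each individual is picked with probability $u=r/n$ and, if picked, is reassigned according to $(\pi_j)$. Conditioned on picking exactly $r$ individuals, the independent model has the same law as the conditioned walk. That event has probability at least $1/(n+1)$, because $r$ is a mode of $\mathrm{Bin}(n,r/n)$. It is therefore enough to prove the bound $2^de^{-\lambda}$ in the independent model, for every $u\in[0,1]$.

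**The drift.** Fix a class $j$, and put $m=|B_j|$ and $\rho=\Delta/m\le\gamma$. By (1), the distribution
$$q_u=(1-u)q_{B_j}+uq_V$$
has margin $\rho_u=(1-u)\rho+u\gamma$. Note that $\max(\rho,u\gamma)\le\rho_u\le1$.

**The fluctuations.** Let $I_i$ indicate that individual $i$ is in class $j$. These variables are independent, and
$$\mathbb EI_i=(1-u)\mathbf 1[i\in B_j]+um/n.$$
Define
$$N=\sum_iI_i,\qquad X_E=\sum_iI_i\bigl(\mathbf 1[x_i\in E]-q_u(E)\bigr)\quad(E\subseteq S).$$
Then $\mathbb EN=m$ and $\mathbb EX_E=0$.

The variance of $I_i$ is at most $u$ for $i\in B_j$, and at most $um/n$ otherwise. Each of these sums therefore has variance at most $2um$, and its summands lie within 1 of their means. Put $D=2\sqrt{um\lambda}+\lambda$. Since $X_\emptyset=X_S=0$, Bernstein's inequality shows that, except with probability at most $2^de^{-\lambda}$,
$$N\ge m-D\qquad\text{and}\qquad X_E\le D\ \text{ for all }E\subseteq S.\tag{8}$$

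**The row is guarded.** Using $\lambda=m\rho\gamma/25\ge1$,
$$D+1\le\frac{2m}5\sqrt{u\gamma\cdot\rho}+\frac{2m\rho\gamma}{25}\le\Bigl(\frac25+\frac2{25}\Bigr)m\rho_u\le\frac{m\rho_u}2.$$
Assume (8). Take row $j$, or any row obtained from it by inserting or deleting one tuple. Let $N'$ and $X'_E$ be the corresponding values of $N$ and $X_E$, each of which has changed by at most 1. Then $N'\ge m/2>0$ and $X'_E\le m\rho_u/2$. The distribution $q'$ of this row satisfies
$$\|q'-q_u\|=\max_E\frac{X'_E}{N'}\le\rho_u,$$
so $q'\in K$. Thus row $j$ meets the guard condition.

A union bound over the $T$ times and the $b$ rows, together with the probability $\eta$ of taking Step 2, gives (4). The last statement of the theorem follows because, for $\eta=\delta/2$, the logarithm of $T(n+1)b2^d/\delta$ is $O(d+\ln(n/\delta))$. □
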